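# Two-sided perturbation bounds for bilinear tensor least squares problems and their range of validity

Claude

*Autonomous unpublished manuscript*

**Summary**

A local minimizer of a bilinear tensor least squares problem is considered, with full rank Jacobian, positive definite Hessian, and arbitrary residual. For normwise perturbations of the tensor and the right-hand side below an explicit radius, the set of perturbed local minimizers is enclosed between two nearly equal ellipsoids. This determines the worst-case error of each unknown vector separately, with no neglected terms. When the gradient residual of an inexact solution is counted among the perturbations, the radius is shown to be optimal for every such problem, up to an absolute constant. For exact stationary points, the same is proved when only the right-hand side is perturbed and the Gauss–Newton convergence factor is bounded away from one.

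**KEYWORDS**

bilinear tensor least squares problem, condition number, finite perturbation, Hammerstein identification, majorant

## 1 | INTRODUCTION

Fitting a bilinear model to data leads to the linearly constrained bilinear tensor least squares (LBLS) problem

$$\min_{x,y}\|\mathcal A\cdot(x,y)_{2,3}-b\|,\qquad e_1^Tx=1, \tag{1}$$

where $\mathcal A\in\mathbb R^{l\times m\times n}$, $b\in\mathbb R^l$, $m,n\ge2$, and $l>m+n-1$. The constraint fixes the scaling of $x$ and $y$, and the choice of the first component is only a matter of numbering. The problem arises in Hammerstein identification, where the sensitivities of $x$ and $y$ can differ by several orders of magnitude.

Perturbation theory for (1) was developed by Eldén and Ahmadi-Asl [1]. Their Theorems 1 and 2 bound the joint perturbation of $x$ and $y$, and their Theorem 3 separates the two when the residual is zero. All three results are upper bounds in which second-order terms are neglected. Thus, they do not tell whether the bounds are attained, or for how large perturbations they can be used.

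We answer both questions under the assumptions on the unperturbed problem made in Theorem 1 of [1], namely, a full rank Jacobian and a positive definite Hessian. We define a number $\omega$ from the data and the solution. For perturbations of size $\epsilon$ with $h=\omega\epsilon<1/4$, the worst-case error in any linear function $L$ of the local minimizer lies between

$$(1-h)\,\kappa_L\epsilon\qquad\text{and}\qquad\frac{2}{1+\sqrt{1-4h}}\,\kappa_L\epsilon,$$

where $\kappa_L$ is given in closed form (Theorem 1). We then prove a converse. If inexact solutions are included, first-order theory ceases to be valid at an absolute multiple of $1/\omega$, for every such problem (Theorem 2). For exact stationary points, we prove a converse when the tensor is unperturbed and the Gauss–Newton convergence factor is less than one, with a constant depending on that factor (Theorem 3).

Exact first-order condition numbers for linear least squares are given in the works of Gratton [2] and Arioli et al. [3], and our formula for $\kappa_L$ is their bilinear counterpart. Breiding and Vannieuwenhoven [4,5] determined the first-order condition number of low-rank matrix recovery, which covers the product $xy^T$ under perturbations of $b$. More recently, Michelena et al. [6] gave a lower bound for the radius of strong convexity in separable least squares, together with a joint upper bound for the error. Deterministic perturbation expansions for low-rank models are developed in [7].

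Our existence argument is the classical one of Kantorovich, in affine invariant form [8] and with a Lyapunov majorant [9], and $\omega$ plays the role of Smale's $\gamma$ [10]. What we add is a choice of norms in which this argument gives matching lower bounds for all $L$ at once, and a proof that the resulting majorant is also necessary. We are not aware of an earlier result of either kind for (1).

Section 2 collects the tensor facts that we need, and Section 3 introduces the perturbed problem and the number $\omega$. The theorems are proved in Section 4, and Section 5 contains an example.

### 1.1 | Notation

The Euclidean norm of a vector and the Frobenius norm of a matrix or tensor are written $\|\cdot\|$, the corresponding inner products are written $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_2$ is the spectral norm. We put $N=m+n-1$, write $x=(1;\bar x)$, and use the convention $1/0=\infty$.

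## 2 | TENSOR CONCEPTS

The $i$th component of $\mathcal A\cdot(x,y)_{2,3}$ is $\sum_{j,k}a_{ijk}x_jy_k$. Hence, this vector equals $AX$, where $X=y\otimes x$ and $A\in\mathbb R^{l\times mn}$ is the mode-1 matricization of $\mathcal A$.

A displacement that respects the constraint is a vector $z=(\delta\bar x;\delta y)\in\mathbb R^N$. We put $z_x=(0;\delta\bar x)$ and $z_y=\delta y$. Then,

$$X(z)=(y+z_y)\otimes(x+z_x)=X+Dz+q(z),$$

where

$$Dz=y\otimes z_x+z_y\otimes x,\qquad q(z,\zeta)=\tfrac12(z_y\otimes\zeta_x+\zeta_y\otimes z_x),\qquad q(z)=q(z,z).$$

The derivative of $X(z)$ in the direction $\zeta$ is $D\zeta+2q(z,\zeta)$.

We use the following theorem of Banach [11]. *The maximum modulus of a symmetric multilinear form over unit vectors of a Euclidean space is attained with all arguments equal.* In particular, if $P$ is a homogeneous polynomial of degree $i$ and $|P(z)|\le C\|z\|^i$ in some Euclidean norm, then

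$$|P'(z)z'|\le iC\|z\|^{i-1}\|z'\|. \tag{2}$$

## 3 | THE PERTURBED LBLS PROBLEM

### 3.1 | The gradient and Hessian

Let $(x,y)$ be a stationary point of (1), with residual $r=AX-b$ and Jacobian $J=AD$, so that $J^Tr=0$. The Hessian $H$ is given by

$$\zeta^THz=\langle J\zeta,Jz\rangle+2\langle r,Aq(z,\zeta)\rangle .$$

The following assumption is made throughout.

**(A)** *$J$ has full column rank, and $H$ is positive definite.*

Fix weights $\alpha,\beta\ge0$, not both zero, and write the perturbations as

$$\delta A=\alpha E,\qquad \delta b=\beta e,\qquad \Delta=(E\ \ e)\in\mathbb R^{l\times(mn+1)} .$$

For $\alpha=\beta=1$, we have $\|\Delta\|^2=\|\delta\mathcal A\|^2+\|\delta b\|^2$, and for $\alpha=0$, the tensor is exact. The perturbed objective function is $f_\Delta(z)=\frac12\|r(z)+\Delta w(z)\|^2$, where

$$r(z)=r+Jz+Aq(z),\qquad w(z)=\begin{pmatrix}\alpha X(z)\\-\beta\end{pmatrix}.$$

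The derivatives of these two functions are

$$J(z)\zeta=J\zeta+2Aq(z,\zeta),\qquad W(z)\zeta=\alpha\begin{pmatrix}D\zeta+2q(z,\zeta)\\0\end{pmatrix}.$$

We put $w=w(0)$, $W=W(0)$, and $\tau=\|w\|=(\alpha^2\|x\|^2\|y\|^2+\beta^2)^{1/2}$. By (A), $y\ne0$, so $\tau>0$.

The gradient is given exactly by

$$\begin{aligned}\zeta^T\nabla f_\Delta(z)={}&\langle J(z)\zeta,r(z)\rangle+\langle J(z)\zeta,\Delta w(z)\rangle\\&+\langle\Delta W(z)\zeta,r(z)\rangle+\langle\Delta W(z)\zeta,\Delta w(z)\rangle .\end{aligned} \tag{3}$$

Its first term is

$$\langle J(z)\zeta,r(z)\rangle=\zeta^THz+g_2(z,\zeta)+g_3(z,\zeta), \tag{4}$$

where

$$g_2=\langle J\zeta,Aq(z)\rangle+2\langle Jz,Aq(z,\zeta)\rangle,\qquad g_3=2\langle Aq(z),Aq(z,\zeta)\rangle .$$

Collecting the terms of degree at least two in $(z,\Delta)$ in a remainder $R$, we get

$$\nabla f_\Delta(z)=Hz+B\Delta+R(z,\Delta),\qquad B^T\zeta=J\zeta\,w^T+r\,(W\zeta)^T .$$

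Here, $B$ is a linear operator from matrices to $\mathbb R^N$, and $B^T$ is its adjoint.

### 3.2 | The choice of norms

Because $J^Tr=0$, the two terms of $B^T\zeta$ are orthogonal. Therefore,

$$G:=BB^T=\tau^2J^TJ+\alpha^2\|r\|^2D^TD,$$

which is positive definite. We measure gradients $p$ and displacements $z$ by

$$\|p\|_*=(p^TG^{-1}p)^{1/2},\qquad \|z\|_{\mathcal E}=\|Hz\|_* .$$

The linear least squares analogue of $\|\cdot\|_*$ is used in the backward error estimate of Karlson and Waldén [12]. With the ellipsoids

$$\mathcal E=\{z:\|z\|_{\mathcal E}\le1\},\qquad\mathcal F=\{\zeta:\zeta^TG\zeta\le1\},$$

we have $\|p\|_*=\max_{\zeta\in\mathcal F}\zeta^Tp$. As $G^{-1/2}B$ has orthonormal rows,

$$\|B\Delta\|_*\le\|\Delta\|,\qquad\|B^TG^{-1}p\|=\|p\|_* . \tag{5}$$

For a matrix $L$ with $N$ columns, define

$$\kappa_L=\max_{z\in\mathcal E}\|Lz\|=\|LH^{-1}G^{1/2}\|_2=\left\|\begin{pmatrix}\tau JH^{-1}L^T\\ \alpha\|r\|DH^{-1}L^T\end{pmatrix}\right\|_2 . \tag{6}$$

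The choices $L_x=(I_{m-1}\ \ 0)$ and $L_y=(0\ \ I_n)$ give separate numbers $\kappa_x$ and $\kappa_y$.

An iterative method is stopped when the gradient is small, rather than zero. We therefore study the equation

$$\nabla f_\Delta(z)=p, \tag{7}$$

where $p=0$ corresponds to an exact stationary point. In variational analysis, $p$ is called a tilt perturbation [13]. The first-order solution of (7) is

$$z_1(\Delta,p)=H^{-1}(p-B\Delta).$$

For $p=0$, this is the vector $\delta z$ in formula (17) of [1].

### 3.3 | The majorant

With all maxima taken over $z\in\mathcal E$ and $\zeta\in\mathcal F$, put $\hat g_2=\max|g_2|$, $\hat g_3=\max|g_3|$, and

$$\begin{aligned}
\mu_r(t)&=\|r\|+t\max\|Jz\|+t^2\max\|Aq(z)\|,\\
\mu_w(t)&=\tau+\alpha t\max\|Dz\|+\alpha t^2\max\|q(z)\|,\\
\mu_J(t)&=\max\|J\zeta\|+2t\max\|Aq(z,\zeta)\|,\\
\mu_W(t)&=\alpha\max\|D\zeta\|+2\alpha t\max\|q(z,\zeta)\| .
\end{aligned}$$

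These are termwise bounds for $r(z)$, $w(z)$, $J(z)\zeta$, and $W(z)\zeta$ on $t\mathcal E$. Define

$$\psi(t)=\hat g_2t+\hat g_3t^2+\chi(t)-\chi(0),\qquad \chi=\mu_J\mu_w+\mu_r\mu_W+t\mu_w\mu_W . \tag{8}$$

Thus, $\psi(t)=\sum_{k=2}^5\psi_kt^{k-1}$ with $\psi_k\ge0$. We let $1/\omega$ be the positive root of

$$\psi(t)=1,$$

and we put $\omega=0$ if $\psi$ vanishes identically.

## 4 | PERTURBATION THEORY

We begin by estimating the remainder.

**Lemma 1.** *If $\omega t\le1/2$, $\|z\|_{\mathcal E}\le t$, and $\|\Delta\|\le t$, then, for all $z'$,*

$$\|R(z,\Delta)\|_*\le\omega t^2,\qquad\|\partial_zR(z,\Delta)z'\|_*\le2\omega t\|z'\|_{\mathcal E}.$$

*Proof.* Fix $\zeta\in\mathcal F$, expand (3), and delete the terms of degree one. Each remaining term is homogeneous of some degree $i$ in $z$ and $j$ in $\Delta$, with $2\le i+j\le5$. It is bounded by $C\|z\|_{\mathcal E}^i\|\Delta\|^j$, where $C$ is $\hat g_2$, $\hat g_3$, or, by the Cauchy–Schwarz inequality, a product of two coefficients of the polynomials $\mu$.

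The last three inner products in (3) correspond to the three terms of $\chi$. Hence, the constants $C$ with $i+j=k$ add up to $\psi_k$. Using (2) and $i\le k$, we get

$$\|R\|_*\le\sum_k\psi_kt^k,\qquad\|\partial_zR\,z'\|_*\le\sum_kk\psi_kt^{k-1}\|z'\|_{\mathcal E}.$$

If $\omega=0$, both sums vanish. Otherwise, $\sum_k\psi_k\omega^{1-k}=1$. The result follows because $(\omega t)^{k-1}\le\omega t$ and $k(\omega t)^{k-1}\le2\omega t$ for $k\ge2$. □

We can now state the perturbation theorem.

**Theorem 1.** *Assume (A). Let $\epsilon>0$ satisfy $h=\omega\epsilon<1/4$, and put $\varphi=2/(1+\sqrt{1-4h})$.*

*(a) If $\|\Delta\|+\|p\|_*\le\epsilon$, then (7) has exactly one solution $z=z(\Delta,p)$ with $\|z\|_{\mathcal E}<1/(2\omega)$. It depends continuously on $(\Delta,p)$, the Hessian of $f_\Delta$ is positive definite there, and*

$$\|z\|_{\mathcal E}\le\varphi\epsilon,\qquad\|z-z_1\|_{\mathcal E}\le(\varphi-1)\epsilon\le4h\epsilon . \tag{9}$$

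*(b) The set $S_\epsilon=\{z(\Delta,0):\|\Delta\|\le\epsilon\}$ of perturbed local minimizers satisfies*

$$(1-h)\epsilon\,\mathcal E\subseteq S_\epsilon\subseteq\varphi\epsilon\,\mathcal E .$$

*(c) For every matrix $L$ with $N$ columns,*

$$(1-h)\kappa_L\epsilon\le\max_{z\in S_\epsilon}\|Lz\|\le\varphi\kappa_L\epsilon . \tag{10}$$

*Proof.* (a) The number $t=\varphi\epsilon$ satisfies $\epsilon+\omega t^2=t$ and $\epsilon\le t<1/(2\omega)$. The solutions of (7) are the fixed points of

$$T(z)=z_1-H^{-1}R(z,\Delta),$$

and $\|z_1\|_{\mathcal E}\le\epsilon$ by (5). By Lemma 1, $T$ maps $t\mathcal E$ into itself and has Lipschitz constant at most $2\omega t<1$, uniformly in $(\Delta,p)$. This gives a fixed point that depends continuously on $(\Delta,p)$. It satisfies $\|z-z_1\|_{\mathcal E}\le\omega t^2=(\varphi-1)\epsilon$, and $\varphi-1=h\varphi^2\le4h$.

Lemma 1 also shows that $T$ has Lipschitz constant less than one on $t'\mathcal E$ whenever $t\le t'<1/(2\omega)$. This proves uniqueness.

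Finally, on the connected set $\|z\|_{\mathcal E},\|\Delta\|\le t$, we have $\|\partial_zR\,z'\|_*<\|Hz'\|_*$ for $z'\neq0$. The symmetric matrix $H+\partial_zR$ is therefore nonsingular on this set. It equals $H$ at the origin, so it is positive definite throughout.

(b) The second inclusion is contained in (9). For the first, let $\|z\|_{\mathcal E}\le(1-h)\epsilon$, and consider the map

$$\Delta\mapsto-B^TG^{-1}\bigl(Hz+R(z,\Delta)\bigr),\qquad\|\Delta\|\le\epsilon .$$

By (5) and Lemma 1, its values have norm at most $(1-h)\epsilon+\omega\epsilon^2=\epsilon$. Brouwer's theorem gives a fixed point $\Delta$. Applying $B$, we obtain $Hz+B\Delta+R(z,\Delta)=0$, and $z=z(\Delta,0)$ by uniqueness.

(c) This follows from (b) and (6). □

With $L=L_x$ and $L=L_y$, the theorem determines the worst-case errors in $x$ and $y$ separately, for any residual. They lie between $3/4$ and $2$ times $\kappa_x\epsilon$ and $\kappa_y\epsilon$, respectively. Letting $\epsilon\to0$ shows that $\kappa_L$ is the exact condition number.

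For $L=I$, the inequality $\|D\|_2\le\|(x;y)\|$ gives

$$\kappa_I\le\frac{\tau\,\sigma_{\max}(J)+\alpha\|r\|\,\|(x;y)\|}{\lambda_{\min}(H)},$$

which has the form of estimate (19) in [1]. Moreover, by (9), each first-order estimate of $\|Lz\|$ in [1] becomes a rigorous inequality when $4h\kappa_L\epsilon$ is added to it.

The residual is treated similarly. Its change differs from the first-order value $Jz_1+\Delta w$ by $J(z-z_1)+Aq(z)+\Delta(w(z)-w)$. The norm of this vector is at most

$$4h\epsilon\max_{z'\in\mathcal E}\|Jz'\|+4\epsilon^2\max_{z'\in\mathcal E}\|Aq(z')\|+\epsilon(\mu_w(2\epsilon)-\tau).$$

### 4.1 | The range of validity

Theorem 1 gives a sufficient condition on $\epsilon$. We now ask how large $\epsilon$ can be if very little accuracy is required.

Call $\epsilon>0$ *admissible* if, on the set $\|\Delta\|+\|p\|_*\le\epsilon$, there is a continuous selection $z(\Delta,p)$ of solutions of (7) such that

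$$\|z(\Delta,p)-z_1(\Delta,p)\|_{\mathcal E}\le\epsilon/2 . \tag{11}$$

Condition (11) says that first-order theory predicts every linear function $Lz$ to within half of $\kappa_L\epsilon$. Neither uniqueness nor minimality is required. Let $\epsilon_*$ be the supremum of the admissible numbers.

The majorant (8) was obtained by estimating term by term, so one may suspect that it overlooks cancellation. The next lemma shows that it loses at most a constant factor.

**Lemma 2.** *Let $t>0$. If $\|\nabla f_\Delta(z)\|_*\le Kt$ whenever $\|z\|_{\mathcal E}\le t$ and $\|\Delta\|\le t$, then $\psi(t)\le1090K$.*

The proof is given in Appendix A.

**Theorem 2.** *For every LBLS problem and stationary point satisfying (A), and for all weights $\alpha,\beta$,*

$$\frac{2}{9\,\omega}\le\epsilon_*\le\frac{33000}{\omega}.$$

*Proof.* If $\omega\epsilon\le2/9$, then $\varphi\le3/2$, and $\epsilon$ is admissible by Theorem 1(a).

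Conversely, let $\epsilon$ be admissible, and put $t=\epsilon/6$. Fix $z_0$ and $\Delta$ with $\|z_0\|_{\mathcal E}\le t$ and $\|\Delta\|\le t$. On the ball $\|p\|_*\le5t$, define the continuous map

$$F(p)=p+H\bigl(z_0-z(\Delta,p)\bigr)=Hz_0+B\Delta-H\bigl(z(\Delta,p)-z_1(\Delta,p)\bigr).$$

By (5) and (11), $\|F(p)\|_*\le t+t+3t$. Hence, $F$ has a fixed point $p$, and at this point $z(\Delta,p)=z_0$. It follows that

$$\|\nabla f_\Delta(z_0)\|_*=\|p\|_*\le5t .$$

As $z_0$ and $\Delta$ were arbitrary, Lemma 2 gives $\psi(t)\le5450$. If $\omega t\ge1$, then

$$\psi(t)=\sum_k\psi_k\omega^{1-k}(\omega t)^{k-1}\ge\omega t .$$

In either case, $\omega t\le5450$, and therefore, $\omega\epsilon\le32700$. □

The upper constant has not been optimized. It does not depend on the dimensions, the residual, the weights, or the conditioning.

### 4.2 | Exact stationary points when only $b$ is perturbed

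The proof of Theorem 2 uses the freedom in $p$. Let $\epsilon_0$ be defined as $\epsilon_*$, but with $p=0$ throughout. Then, $\epsilon_0\ge\epsilon_*$. To bound $\epsilon_0$ from above, we introduce

$$\gamma=\max_{z\ne0}\frac{\|Aq(z)\|}{\|Jz\|^2},\qquad\rho=\|(J^TJ)^{-1/2}H(J^TJ)^{-1/2}-I\|_2 .$$

The first is a curvature measure of the kind used by Bates and Watts [14]. The second is the bound for the Gauss–Newton convergence factor in formula (36) of [1]. It is zero if $r=0$, and it is less than one under the hypothesis of Theorem 2 of [1].

**Theorem 3.** *Assume (A), and let $\alpha=0$, $\beta=1$, and $\rho<1$. Then,*

$$\frac{(1-\rho)^2}{27\gamma}\le\frac{2}{9\omega}\le\epsilon_0\le\frac{24}{\gamma}.$$

*In particular, $\omega\epsilon_0\le144/(1-\rho)^2$ if $\gamma>0$.*

*Proof.* Here, $G=J^TJ$, $\mu_w=1$, $\mu_W=0$, and

$$(1-\rho)\|Jz\|\le\|z\|_{\mathcal E}\le(1+\rho)\|Jz\| .$$

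By Banach's theorem, $\|Aq(z,\zeta)\|\le\gamma\|Jz\|\|J\zeta\|$. With $k=1/(1-\rho)$, we get

$$\psi(t)\le(3\gamma k^2+2\gamma k)t+2\gamma^2k^3t^2 .$$

If $\gamma=0$, then $\omega=0$. Otherwise, the right-hand side is less than one at $t=1/(6\gamma k^2)$. Thus, $\omega\le6\gamma k^2$, which is the first inequality. The second follows from Theorem 2.

For the third, let $\epsilon$ be admissible with $p=0$, and denote the selection by $z(\delta b)$. Choose $z_0$ attaining $\gamma$, scaled so that $\|Jz_0\|=\epsilon/4$. Then, $\|z_0\|_{\mathcal E}\le\epsilon/2$.

For $\|u\|_*\le\epsilon$, the perturbation $\delta b=JG^{-1}u$ has norm $\|u\|_*$ and first-order solution $H^{-1}u$. By (11), the map

$$u\mapsto u+H\bigl(z_0-z(JG^{-1}u)\bigr)$$

takes the ball $\|u\|_*\le\epsilon$ into itself, so it has a fixed point. Hence, $z_0$ is stationary for some $\delta b$ with $\|\delta b\|\le\epsilon$.

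Taking $\zeta=z=z_0$ in (3) and (4), we obtain

$$z_0^THz_0+3\langle Jz_0,Aq(z_0)\rangle+2\|Aq(z_0)\|^2=\langle Jz_0+2Aq(z_0),\delta b\rangle .$$

The first term is nonnegative. Therefore, $v=\|Aq(z_0)\|=\gamma\epsilon^2/16$ satisfies

$$2v^2\le\tfrac{11}4\epsilon v+\tfrac14\epsilon^2 .$$

This implies $v\le3\epsilon/2$, that is, $\gamma\epsilon\le24$. □

### 4.3 | Explicit estimates in the case $r=0$

Let $k_x=\|L_xJ^+\|_2$ and $k_y=\|L_yJ^+\|_2$. These two blocks of the pseudoinverse are computed in Proposition 1 of [1].

**Corollary 1.** *If $r=0$ and $J$ has full column rank, then $\kappa_x=\tau k_x$, $\kappa_y=\tau k_y$, and*

$$\omega\le10\max\bigl\{\tau\|A\|_2k_xk_y,\ \alpha(k_x\|y\|+k_y\|x\|)\bigr\}.$$

*Proof.* We have $H=J^TJ$ and $G=\tau^2J^TJ$. Hence, $\mathcal E=\{\|Jz\|\le\tau\}$ and $\mathcal F=\{\|J\zeta\|\le1/\tau\}$, which gives $\kappa_x$ and $\kappa_y$. With $\nu=k_x\|y\|+k_y\|x\|$,

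$$\|Dz\|\le\nu\|Jz\|,\qquad\|q(z,\zeta)\|\le k_xk_y\|Jz\|\|J\zeta\| .$$

As $J=AD$, the first inequality implies $\nu\|A\|_2\ge1$. Put $u=t\tau\|A\|_2k_xk_y$ and $v=t\alpha\nu$. Then, $\alpha t^2\tau k_xk_y\le uv$, and

$$\mu_w\le\tau(1+v+uv),\quad\mu_J\le\frac{1+2u}{\tau},\quad\mu_r\le t\tau(1+u),\quad\mu_W\le\frac{v+2uv}{t\tau}.$$

Furthermore, $\chi(0)=1$, $\hat g_2t\le3u$, and $\hat g_3t^2\le2u^2$. Therefore,

$$\psi(t)\le3u+2u^2+(1+2u)(1+v+uv)-1+(2+u+v+uv)(v+2uv),$$

which is less than $0.92$ if $u,v\le1/10$. □

Thus, the nonlinearity enters through the product of the two separate condition numbers, rather than through the square of the larger one.

### 4.4 | Computation of the radius

Lemma 1 and Theorem 1 remain true, with the same proofs, if $\omega$ is replaced by an upper bound. A good one is obtained from matrix norms.

**Proposition 1.** *A number $\hat\omega$ with $\omega\le\hat\omega\le\sqrt N\,\omega$ is obtained from the spectral norms of explicit matrices of polynomial size and one scalar equation of degree at most four.*

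*Proof.* In the variables $G^{-1/2}Hz$ and $G^{1/2}\zeta$, both ellipsoids are unit balls. Each maximum in Section 3.3 is then the norm of a multilinear form of order two, three, or four. Here, we symmetrize in the copies of $z$ and use Banach's theorem. The forms of order two are matrices.

A form of order three has a mode of dimension $N$. Place the $N$ corresponding slices side by side. The spectral norm of this matrix is between $1$ and $\sqrt N$ times the norm of the form. The only form of order four is $g_3$. Its $N^2\times N^2$ matricization consists of $N\times N$ blocks, each bounded by $\hat g_3$, so its spectral norm is between $\hat g_3$ and $N\hat g_3$.

Let $\hat\psi$ be (8) with these replacements. Every coefficient of order three is accompanied by at least one factor $t$, and $\hat g_3$ by $t^2$. Hence, $\psi(t)\le\hat\psi(t)\le\psi(\sqrt N\,t)$, and it suffices to solve $\hat\psi(1/\hat\omega)=1$. □

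## 5 | AN EXAMPLE

Let $(l,m,n)=(4,2,2)$, $0<\sigma_x,\sigma_y\le1$, $\theta\ge0$, and

$$\mathcal A\cdot(x,y)_{2,3}=\begin{pmatrix}x_1y_1\\ \sigma_xx_2y_1+x_2y_2\\ \sigma_yx_1y_2\\0\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\\0\\-\theta\end{pmatrix}.$$

The point $x=y=e_1$ is a minimizer, with $\|r\|=\theta$, $D^TD=I$, and $H=J^TJ=\operatorname{diag}(\sigma_x^2,1,\sigma_y^2)$.

First, let $\alpha=\beta=1$. From (6),

$$\kappa_x=\frac{\sqrt{2\sigma_x^2+\theta^2}}{\sigma_x^2},\qquad\kappa_y=\frac{\sqrt{2\sigma_y^2+\theta^2}}{\sigma_y^2}.$$

For $\sigma_y=\theta=1$, we have $\kappa_y=\sqrt3$, however small $\sigma_x$ is. Theorems 2 and 3 of [1] do not apply to this problem, and Theorem 1 of [1] bounds $\|\delta y\|$ only by a quantity of order $\epsilon/\sigma_x^2$.

Next, let $\theta=0$, $\alpha=0$, and $\beta=1$. Then, $k_x=1/\sigma_x$, $k_y=1/\sigma_y$, and $\|A\|_2\le\sqrt2$. By Corollary 1, the bounds (10) hold for $\epsilon\le\sigma_x\sigma_y/60$.

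On the other hand, for $\delta b=-\sigma_x\sigma_ye_3$, the residual vanishes at $y=(1;-\sigma_x)$ for every $x_2$, so the minimizer is not isolated. If an arbitrarily small nonzero multiple of $e_2$ is added to this $\delta b$, the infimum of the residual norm is still zero, but it is not attained. The problem thus becomes ill posed at $\epsilon=1/(k_xk_y)$, and the product in Corollary 1 cannot be improved.

Taking $\sigma_x=\sigma_y$ shows that a condition involving only $\|A\|_2$ and $\sigma_{\min}(J)$ can allow at most $\epsilon=O(\sigma_{\min}^2(J))$ here. For $\sigma_y=1$, our range is of order $\sigma_{\min}(J)$.

## 6 | CONCLUSIONS AND FUTURE WORK

Under assumption (A), we have determined the worst-case error of every linear function of the LBLS solution within a factor $1+O(\omega\epsilon)$, for $\omega\epsilon<1/4$ and any residual. When gradient residuals are included, the range of validity of first-order theory is $1/\omega$ up to absolute constants.

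The proofs of Theorems 1–3 use only (A), $\tau>0$, and the fact that $X(z)$ has degree two. They therefore also apply to rank-$k$ models $UV^T$, with $k$ rows of $U$ fixed by the constraint.

Two restrictions remain. The results are local, and we do not claim that the perturbed local minimizer is a global one. Also, the upper bound on the range for exact stationary points is proved only for $\alpha=0$ and $\rho<1$. Determining $\epsilon_0$ in general, and reducing the constant in Theorem 2, are topics for further work.

## APPENDIX A: PROOF OF LEMMA 2

We first need a lower bound for a product of polynomials. Inequalities of this type are classical; see the work of Benítez et al. [15] The case required here has a short proof.

**Lemma 3.** *Let $u(z,\zeta)$ be one of $J(z)\zeta$ and $W(z)\zeta$, and let $v(z)$ be one of $r(z)$ and $w(z)$. Let $\mu_u$ and $\mu_v$ be the corresponding polynomials from Section 3.3. If $\|u(z,\zeta)\|\,\|v(z)\|\le S$ for all $z\in t\mathcal E$ and $\zeta\in\mathcal F$, then $\mu_u(t)\mu_v(t)\le128S$.*

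*Proof.* Let $U=\|u(z',\zeta)\|$ and $V=\|v(z'')\|$ be the maxima of $\|u\|$ and $\|v\|$ on these sets. We may assume $U>0$.

Evaluation at $0$ and $\pm z$ bounds the constant and linear parts of $u$ by $U$. It bounds the constant, linear, and quadratic parts of $v$ by $V$, $V$, and $2V$. Thus, $\mu_u(t)\le2U$ and $\mu_v(t)\le4V$, and it remains to show that $UV\le16S$.

This is immediate if $\|u(z'',\zeta)\|\ge U/16$. Otherwise, put $z_\lambda=(1-\lambda)z'+\lambda z''$. As $u$ is affine in $z$,

$$\|u(z_\lambda,\zeta)\|\ge(1-\lambda-\lambda/16)U .$$

For $\lambda=0,1/3,2/3$, the right-hand side is $U$, $31U/48$, and $7U/24$. As $v$ is quadratic,

$$v(z'')=v(z')-3v(z_{1/3})+3v(z_{2/3}).$$

Consequently,

$$V\le\Bigl(1+\frac{144}{31}+\frac{72}{7}\Bigr)\frac SU\le\frac{16S}{U}.\qquad\square$$

*Proof of Lemma 2.* Fix $z\in t\mathcal E$ and $\zeta\in\mathcal F$, and abbreviate

$$a=J(z)\zeta,\qquad s=r(z),\qquad c=w(z),\qquad d=W(z)\zeta .$$

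By (3) and the hypothesis,

$$\bigl|a^Ts+\langle\Delta,ac^T+sd^T\rangle+\langle\Delta c,\Delta d\rangle\bigr|\le Kt\qquad\text{for }\|\Delta\|\le t .$$

Taking $\Delta=0$, and then the odd and even parts in $\Delta$, we get

$$|a^Ts|\le Kt,\qquad\|ac^T+sd^T\|\le K,\qquad|\langle\Delta c,\Delta d\rangle|\le2Kt . \tag{A1}$$

The spectral radius of $(cd^T+dc^T)/2$ is $(\|c\|\|d\|+|c^Td|)/2$. Let $\xi$ be a corresponding unit eigenvector, and insert $\Delta=te_1\xi^T$ in the last inequality of (A1). This gives $t(\|c\|\|d\|+|c^Td|)\le4K$. Hence,

$$\|c\|\|d\|\le4K/t,\qquad|c^Td|\le2K/t . \tag{A2}$$

We can now control the cancellation in the middle term of (A1):

$$\|a\|^2\|c\|^2+\|s\|^2\|d\|^2=\|ac^T+sd^T\|^2-2(a^Ts)(c^Td)\le5K^2 . \tag{A3}$$

The inequalities (A2) and (A3) hold for all $z\in t\mathcal E$ and $\zeta\in\mathcal F$. Applying Lemma 3 to the pairs $(a,c)$, $(d,s)$, and $(d,c)$, we obtain

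$$\chi(t)\le128\,(2\sqrt5+4)K\le1085K .$$

Finally, by (A1), the polynomial (4) is bounded by $Kt$ on $t\mathcal E$. Its even part in $z$ is $g_2$, so $\hat g_2t\le K$. Its odd part $o(z)$ is also bounded by $Kt$, and $o(z)-2o(z/2)=\frac34g_3$. Therefore, $\hat g_3t^2\le4K$. As $\chi(0)\ge0$, it follows from (8) that $\psi(t)\le1090K$. □
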